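# A Short Proof of the Existence of Risk-Sensitive Optimal Stationary Policies for Near-Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Hernández-Hernández and Marcus on risk-sensitive average cost control with denumerable state space, compact action sets, lower semicontinuous data, and nonnegative near-monotone cost. The theorem provides an extended-valued solution of the dynamic programming inequality, and a stationary policy that is optimal on the nonempty set where this solution is finite. The proof minimizes the generating function of the finite-horizon exponential costs. It uses only the root test, conditioning, one diagonal argument, and Fatou's lemma.

**Key Words.** Risk-sensitive control, Average cost, Generating functions, Dynamic programming inequality, Stationary policies.

**AMS Classification.** 90C40 (93E20).

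## 1. Introduction

This note deals with the risk-sensitive long-run average criterion for controlled Markov chains with denumerably many states and possibly unbounded cost. Hernández-Hernández and Marcus [HM, Theorem 4.1] treated this problem with no recurrence or communication hypothesis. Besides the usual compactness and semicontinuity, they assumed that the cost is near-monotone: at distant states it exceeds, by a fixed margin, the constant average cost of some stationary policy. They showed that the dynamic programming inequality (DPI) has a solution that is finite on a nonempty set, and that one stationary policy is optimal from every state of that set. Our purpose is to prove the same theorem more simply.

The proof in [HM] passes through a discounted dynamic game, and relies on entropy duality, an Isaacs equation, and a Tauberian theorem. Jaśkiewicz [J] carried this method to Borel spaces under a boundedness condition. The simplest earlier treatment known to us is that of Cavazos-Cadena and Salem-Silva [CS], also on Borel spaces, where an analytic argument replaces the game; see [BB, Section 2.3] for a summary. These works all begin with two tasks. The first is to solve, for unbounded $c$, the nonlinear equation

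$$
e^{V_\beta(x)}=\min_{a\in A(x)}\Big\{e^{c(x,a)}\int e^{\beta V_\beta(y)}\,\pi(dy|x,a)\Big\},\qquad 0<\beta<1 .
$$

The second is to compare $(1-\beta)V_\beta$ with the average cost as $\beta\to1$. Other constructions, by first passage times [BM] or by Dirichlet eigenfunctions [BP], require communication or recurrence assumptions that are not available here.

We avoid both tasks. We discount the exponential of the accumulated cost by a factor $e^{-r}$ per stage, sum over all horizons, and minimize over policies. Let $\rho^*$ be the infimum of the average cost over all policies and initial states. If $r>\rho^*$, the root test shows that the minimized series is finite somewhere, and conditioning on the first transition shows that it satisfies the DPI with constant $r$. It remains only to let $r$ decrease to $\rho^*$. No equation has to be solved, and the limiting constant is a lower bound for the average cost by its definition.

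The ingredients have precedents. Building subinvariant vectors from generating functions is classical for nonnegative matrices; see Vere-Jones [V] and [S, Lemma 13]. A power series minimized over controls appears as the weak generating function of a switched linear system in Hu, Shen, and Zhang [HSZ]. Biswas and Pradhan [BP, Proposition 2.1] use a series like ours, stopped on leaving a finite set, to define an operator to which they apply a nonlinear Krein–Rutman theorem. Normalizing at a minimum and confining that minimum to a finite set is an idea taken from [C] and [HM], and the Fatou and verification steps are standard. The contribution of this note is the observation that the unstopped series can replace the whole discounted theory in this problem. We do not address the extensions in [J] and [CS].

Section 2 fixes the model and the assumptions. Section 3 proves the one lemma we need, and Section 4 proves the theorem. The proofs use no result from the works cited.

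## 2. Preliminaries

**The Control Model.** The model $(S,A,\pi,c)$ is that of [HM]. The state space is $S=\{0,1,\dots\}$, and the action space $A$ is a Borel space. At state $x$ the controller chooses from a nonempty set $A(x)\subset A$, and $\mathbf K:=\{(x,a):x\in S,\ a\in A(x)\}$ is a Borel set. The next state is drawn from the stochastic kernel $\pi(\cdot|x,a)$. The cost $c:\mathbf K\to[0,\infty)$ is lower semicontinuous (l.s.c.).

**Assumption A.1.**

(i) The function $\pi(y|x,\cdot)$ is l.s.c. on $A(x)$ for all $x,y\in S$.

(ii) Every set $A(x)$ is compact.

A policy $\delta=\{\delta_t\}$ draws the action $a_t\in A(x_t)$ from a stochastic kernel $\delta_t(\cdot|h_t)$, where $h_t=(x_0,a_0,\dots,x_t)$ is the history. We write $\Delta$ for the set of all policies, and identify the stationary policies with the elements of $\mathbf F:=\prod_{x\in S}A(x)$. Expectation under $\delta$ with $x_0=x$ is written $E_x^\delta$. Put

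$$
C_0:=0,\qquad C_T:=\sum_{t=0}^{T-1}c(x_t,a_t),
$$

and define the average cost and the value function by

$$
J(x,\delta):=\limsup_{T\to\infty}\frac1T\log E_x^\delta e^{C_T},\qquad J(x):=\inf_{\delta\in\Delta}J(x,\delta).
$$

As in [HM], the risk factor is 1; a factor $\gamma>0$ is handled by replacing $c$ with $c/\gamma$. The infimum in [HM] runs over Markov policies. A stationary policy that is optimal in $\Delta$ is also optimal in that smaller class.

**Assumption A.2.**

(a) For some $\bar f\in\mathbf F$, the function $J(\cdot,\bar f)$ equals a finite constant $\rho$.

(b) $\displaystyle\liminf_{x\to\infty}\min_{a\in A(x)}c(x,a)>\rho$.

Define

$$
\rho^*:=\inf_{x\in S}J(x). \tag{2.1}
$$

Under Assumption A.2 we have $0\le\rho^*\le\rho<\infty$, and therefore

$$
\rho^*<\liminf_{x\to\infty}\min_{a\in A(x)}c(x,a). \tag{2.2}
$$

Finally, for $u:S\to[0,\infty]$ and $(x,a)\in\mathbf K$, let

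$$
Lu(x,a):=e^{c(x,a)}\sum_{y\in S}u(y)\,\pi(y|x,a),
$$

with the convention $\infty\cdot0=0$.

## 3. Generating Functions

The following lemma solves the DPI for every constant larger than $\rho^*$.

**Lemma 3.1.** *For each real number $r>\rho^*$ there exist $f\in\mathbf F$ and $u:S\to[1,\infty]$, with $\inf_S u=1$, such that*

$$
Lu(x,f(x))\le e^{r}u(x),\qquad x\in S. \tag{3.1}
$$

*Proof.* Define

$$
U(x,\delta):=\sum_{T=0}^\infty e^{-rT}E_x^\delta e^{C_T},\qquad U(x):=\inf_{\delta\in\Delta}U(x,\delta).
$$

The term $T=0$ gives $U\ge1$. By (2.1), some pair $(x,\delta)$ has $J(x,\delta)<r$, and for this pair the series converges by the root test. Hence $m:=\inf_{x\in S}U(x)$ belongs to $[1,\infty)$.

Now let $x$ and $\delta$ be arbitrary. For $a\in A(x)$, let $\delta^{x,a}$ be the shifted policy given by $\delta^{x,a}_t(\cdot|h_t):=\delta_{t+1}(\cdot|x,a,h_t)$. Condition on $(a_0,x_1)$ in each term with $T\ge1$. All terms are nonnegative, so sums and integrals may be interchanged, and

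$$
U(x,\delta)=1+e^{-r}\int_{A(x)}e^{c(x,a)}\sum_{y\in S}U(y,\delta^{x,a})\,\pi(y|x,a)\,\delta_0(da|x).
$$

Using $U(y,\delta^{x,a})\ge U(y)$ and then taking the infimum over $\delta$, we obtain

$$
U(x)\ge1+e^{-r}\inf_{a\in A(x)}LU(x,a).
$$

If $U(x)<\infty$, this gives the strict inequality $\inf_a LU(x,a)<e^rU(x)$, so some action $f(x)\in A(x)$ satisfies $LU(x,f(x))\le e^rU(x)$. If $U(x)=\infty$, every action does. Take $u:=U/m$. □

## 4. Risk-Sensitive Optimal Controls

We can now prove Theorem 4.1 of [HM], with its constant given by (2.1).

**Theorem 4.1.** *Suppose that Assumptions A.1 and A.2 hold. Then there is a function $W:S\to[0,\infty]$ such that $H:=\{x\in S:W(x)<\infty\}$ is nonempty and*

$$
e^{\rho^*+W(x)}\ge\inf_{a\in A(x)}\Big\{e^{c(x,a)}\sum_{y\in S}e^{W(y)}\,\pi(y|x,a)\Big\},\qquad x\in S. \tag{4.1}
$$

*Furthermore, there is a stationary policy $f^*\in\mathbf F$ such that*

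$$
J(x,f^*)=J(x)=\rho^*,\qquad x\in H. \tag{4.2}
$$

*Proof.* For $n\ge1$, let $(u_n,f_n)$ be given by Lemma 3.1 with $r=\rho^*+1/n$, and choose a state $z_n$ with $u_n(z_n)\le e^{1/n}$. Since $u_n\ge1$, inequality (3.1) at $z_n$ yields

$$
c(z_n,f_n(z_n))\le\rho^*+2/n .
$$

By (2.2), $z_n$ cannot tend to infinity, so along a subsequence it equals a fixed state $z$. The space $[1,\infty]^S\times\mathbf F$ is a countable product of compact metrizable spaces. Hence, along a further subsequence, $u_n\to u$ and $f_n\to f^*$ pointwise, where $u:S\to[1,\infty]$, $u(z)=1$, and $f^*\in\mathbf F$. Set $W:=\log u$. Then $z\in H$.

Next we pass to the limit in (3.1) along this subsequence. For all $x,y\in S$,

$$
e^{c(x,f^*(x))}\,u(y)\,\pi(y|x,f^*(x))\le\liminf_n\, e^{c(x,f_n(x))}\,u_n(y)\,\pi(y|x,f_n(x)).
$$

Indeed, the left side is zero if $\pi(y|x,f^*(x))=0$. Otherwise its three factors are positive, and by lower semicontinuity and $u_n\to u$, each is at most the lower limit of the corresponding factor on the right. Summing over $y$ and applying Fatou's lemma, we get

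$$
Lu(x,f^*(x))\le\liminf_n Lu_n(x,f_n(x))\le e^{\rho^*}u(x),\qquad x\in S. \tag{4.3}
$$

This proves (4.1).

Finally, the Markov property and (4.3) give, for $T\ge0$,

$$
E_x^{f^*}\big[e^{C_{T+1}}u(x_{T+1})\big]
=E_x^{f^*}\big[e^{C_T}Lu(x_T,f^*(x_T))\big]
\le e^{\rho^*}E_x^{f^*}\big[e^{C_T}u(x_T)\big].
$$

By induction, and because $u\ge1$,

$$
E_x^{f^*}e^{C_T}\le E_x^{f^*}\big[e^{C_T}u(x_T)\big]\le e^{\rho^*T}u(x).
$$

Thus $J(x,f^*)\le\rho^*$ for $x\in H$. Since $\rho^*\le J(x)\le J(x,f^*)$ by (2.1), this proves (4.2). □

**Remark 4.2.** The last paragraph of the proof applies to every $f\in\mathbf F$ with $Lu(x,f(x))\le e^{\rho^*}u(x)$ on $S$. In particular, any policy attaining the infimum in (4.1) at every state, which is the choice made in [HM], is optimal on $H$.

**Remark 4.3.** Assumption A.2 was used only through (2.2), which also forces $\rho^*<\infty$. The theorem therefore holds under Assumption A.1 and (2.2). This weaker hypothesis is not new: it is the denumerable form of the compact sublevel set condition of [CS], as stated in [BB, Section 2.3].
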